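\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\T{{\mathcal T}}
\def\eps{\varepsilon}

\begin{document}

\title[Near-optimal damping by dry friction]
{An arithmetic criterion for near-optimal damping \\ of a closed string by dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a closed homogeneous string damped by $N\ge2$ loads of magnitude at most one.
Each load acts at a fixed point and obeys the law of dry friction.
The time needed to reach a fixed energy level is compared with the minimum stopping time.
We prove that, for a suitable level, the worst-case ratio stays bounded if and only if the lengths of the arcs between the loads span a space of dimension at most two over the rationals.
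If $N\ge4$ and the arcs are rationally independent, the loss is at least a power: for large $T$, some states that can be stopped in time $T$ require time $T^{1+\alpha}$ under dry friction, with an absolute constant $\alpha>0$.

\medskip\noindent
\textsc{Keywords} dry friction, reachable sets, minimum time, total variation flow

\medskip\noindent
\textsc{MSC 2010:} 93B03, 93B52, 93C20.
\end{abstract}

\maketitle

\section{Introduction}

Dry friction is a bounded feedback that needs no information except the velocity at the point where it acts.
Ovseevich and Fedorov~\cite{OF,FO} found that, for a closed string with one load, it is nevertheless asymptotically time-optimal.
The one-load theory was extended to a prescribed terminal position in~\cite{LO}, and friction at an end of a string is analysed in~\cite{CMM}.
One load cannot affect the odd part of the state, so it is natural to add more loads and let each act by friction.
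Does this control remain optimal, at least up to a constant factor?

Our main result, Theorem~\ref{main}, shows that the answer is arithmetic.
Let $r$ be the dimension over $\Q$ of the span of the arc lengths between the loads.
If $r\le2$, dry friction reaches a bounded energy level within a constant multiple of the minimum time, with no Diophantine condition on the arcs.
If $r\ge3$, there is no such constant.
For four or more loads in general position the loss is at least a power of the minimum time.

The reason is that the averaged motion is a total variation flow on a periodic graph of dimension $r-1$, while the minimum time is given by the norm dual to the total variation.
The extinction time of such a flow is at least the dual norm.
Equality holds on a path~\cite{Steidl} and for the flows with a spectral decomposition studied in~\cite{BBCN}.
On general finite graphs the equivalence with variational regularization, which underlies these results, fails~\cite{KSS}.
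A constant-factor bound, up to an additive term, is known for a related load-balancing rule on a ring~\cite{GPR}.
For the graphs that come from the string, we show that the ratio of the extinction time to the dual norm is bounded exactly in dimensions at most one.
Averaging leaves an error of order $\sqrt T$, which we remove by a weighted energy estimate.
The lower bounds borrow two ideas: iterated lamination, a standard source of counterexamples to endpoint estimates~\cite{CFM}, and Condorcet's voting paradox.

\section{Problem statement}

Let $a_1,\dots,a_N$, $N\ge2$, be distinct points of $\T=\R/2\pi\Z$.
The control system is
\begin{equation}\label{string}
f_{tt}=f_{xx}+\sum_{j=1}^Nu_j(t)\,\delta(x-a_j),\qquad |u_j|\le1,
\end{equation}
and the goal is to stop the string at an unspecified position.
We describe the state at time $t$ by the pair $z(t)=(P,Q)$ of functions on $\T$ defined by
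$$
(f_x+f_t)(x,t)=P(t+x),\qquad (f_x-f_t)(x,t)=Q(t-x).
$$
Integrals over a whole torus are normalized to total mass one.
We write $\|z\|_p^p=\int(|P|^p+|Q|^p)$ and $\|z\|=\|z\|_2$, so that $\|z\|^2$ is proportional to the energy.

Each value $P(y)$ or $Q(y)$ is carried by a characteristic and changes only when it passes a load.
At time $t$ two characteristics \emph{collide} at $a_j$, and \eqref{string} means that
\begin{equation}\label{collision}
P(t+a_j)\mapsto P(t+a_j)+u_j(t),\qquad Q(t-a_j)\mapsto Q(t-a_j)-u_j(t).
\end{equation}
In terms of the values before the collision, the dry-friction control is
\begin{equation}\label{friction}
u_j\in-\sign V_j,\qquad V_j(t):=2f_t(a_j,t)=P(t+a_j)-Q(t-a_j)+u_j(t),
\end{equation}
where $\sign0=[-1,1]$.
We study this local law, and not the generalized dry friction that~\cite{OF} defines through reachable sets; for one load the two coincide.

Let $D(T)$ be the set of states that some admissible control stops in time $T$.
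Let $\tau_K(z)\in[0,\infty]$ be the time that the motion from $z$ under \eqref{friction} needs to reach $\|z(t)\|\le K$.
We are interested in the growth of
$$
\Theta_K(T)=\sup_{z\in D(T)}\tau_K(z).
$$
The loads cut $\T$ into $N$ arcs.
Let $\mathcal L\subset\R$ be the span of their lengths over $\Q$, and put $r=\dim_\Q\mathcal L$.
Note that $\pi\in\mathcal L$.
Unless called absolute, constants may depend on the points $a_j$.

\section{Reachable sets}

For $z=(P,Q)$ and $w=(w_1,\dots,w_N)$ define the mutually adjoint operators
$$
(\nabla z)_j=P(\cdot+a_j)-Q(\cdot-a_j),\qquad
\nabla^*w=\Big(\sum_jw_j(\cdot-a_j),\,-\sum_jw_j(\cdot+a_j)\Big).
$$
Put $z_n=z(2\pi n)$ and $u^n(\theta)=u(2\pi n+\theta)$ for $0\le\theta<2\pi$, and define $V^n$ likewise.
Summing \eqref{collision} over a period gives
\begin{equation}\label{period}
z_{n+1}=z_n+\nabla^*u^n.
\end{equation}
The following statement is an immediate consequence.

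\begin{theorem}\label{reach}
For integer $n\ge1$ we have $D(2\pi n)=n\Omega$, where $\Omega=\{\nabla^*w:|w_j|\le1\}$.
The support function of $\Omega$ is $J(z)=\sum_j\int|(\nabla z)_j|$.
\end{theorem}

\section{The motion under the dry-friction control}

As in~\cite{OF}, the inclusion \eqref{friction} has a unique solution: $u_j$ is the point of $[-1,1]$ nearest to $Q(t-a_j)-P(t+a_j)$.
During a time shorter than every arc, a characteristic collides at most once.
Hence the motion exists and is unique.
A collision changes $P^2+Q^2$ by $-2|V_j|$, so $\|z(t)\|$ does not increase.

The \emph{averaged flow} $S_s$ is the gradient flow of $J$ in $L^2(\T)^2$:
\begin{equation}\label{flow}
\dot z=-\nabla^*v,\qquad v\in\sign\nabla z.
\end{equation}
Since $J$ is convex and continuous, every initial state has a unique Lipschitz trajectory, and $S_s$ is a contraction~\cite{Brezis}.
We take $v$ jointly measurable.
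If $d$ is the difference of two bounded trajectories, then
$$
\frac{d}{ds}\|d\|_{2m}^{2m}=-2m\langle\nabla (d^{2m-1}),v-\tilde v\rangle\le0,
$$
so $S_s$ is also a contraction in $L^\infty$.
Moreover, $S_{\lambda s}z=\lambda S_s(z/\lambda)$.
These two facts give $\|S_{\lambda s}z-S_sz\|_\infty\le2(\lambda-1)\|z\|_\infty$ for $\lambda>1$, and hence the B\'enilan--Crandall estimate~\cite{BC}
\begin{equation}\label{BC}
\|\nabla^*v(s)\|_\infty\le2\|z(0)\|_\infty/s\quad\text{for a.e. }s.
\end{equation}
Finally, let $z$ solve \eqref{flow}, let $y(s)$ be any Lipschitz curve, and let $\xi(s)\in\Omega$.
From $\langle z,\xi\rangle\le J(z)=\langle z,\nabla^*v\rangle$ and $\langle y,\nabla^*v\rangle\le J(y)$ we obtain
\begin{equation}\label{stab}
\frac12\frac d{ds}\|z-y\|^2\le J(y)-\langle y,\xi\rangle+\|z-y\|\,\|\dot y+\xi\|.
\end{equation}

\begin{theorem}\label{aver}
For every bounded $z_0$, the motion under dry friction satisfies $\|z_n-S_nz_0\|_4\le C\sqrt n$, where $C$ depends only on $N$.
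\end{theorem}

\begin{proof}
Let $y(s)$ interpolate the $z_n$ linearly, and put $d=y(s)-S_sz_0$.
A characteristic collides $N$ times per period, so
\begin{equation}\label{V}
|V^n-\nabla z_n|\le2N,
\end{equation}
and $|V^n-\nabla y(s)|\le4N$ for $n\le s\le n+1$.
By \eqref{period} and \eqref{flow},
$$
\frac d{ds}\|d\|_4^4=4\langle\nabla(d^3),u^n+v\rangle.
$$
Where $(\nabla d)_j>4N$, we have $V^n_j>(\nabla S_sz_0)_j$, so $-u_j^n\ge v_j$ and the integrand is nonpositive.
The same holds where $(\nabla d)_j<-4N$.
The remaining points contribute at most $C\|d\|^2\le C'\|d\|_4^2$.
Thus $\|d\|_4^2\le C's/2$.
\end{proof}

\section{At most two independent arcs}

In this section $r\le2$.
Place the origin at a load.
Then
$$
2a_j=\chi_j\beta+g_j\quad\text{in }\T,\qquad \chi_j\in\Z,\quad g_j\in F,
$$
where $F\subset\T$ is a finite group, the pairs $(\chi_j,g_j)$ generate $\Z\times F$, and one of them is zero.
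Indeed, for $r=2$ the points $2a_j$ generate a group $\Z\beta\oplus F$.
For $r=1$ we take $F=0$ and a generator $\beta$ of the subgroup of $\R$ generated by real representatives of the $2a_j$, not all zero.
By moving the origin to another load, we arrange that $0$ is a median of the $\chi_j$.
Then there are numbers $\sigma_j$ such that
\begin{equation}\label{sigma}
|\sigma_j|\le1,\qquad\sum_j\sigma_j=0,\qquad\sigma_j\chi_j=|\chi_j|.
\end{equation}

Let $\Gamma$ be the graph on $\Z\times F\times\{\pm\}$ whose edge $e=(i,g,j)$ joins $e^+=(i,g,+)$ to $e^-=(i-\chi_j,g-g_j,-)$.
It is connected.
For each $\theta\in\T$, a state $z$ defines a function on the vertices, equal to $P(\theta+i\beta+g)$ at $(i,g,+)$ and to $Q(\theta+i\beta+g)$ at $(i,g,-)$.
Similarly, $w$ defines $w_e=w_j(\theta+i\beta+g-a_j)$.
Then $(\nabla z)_e=z(e^+)-z(e^-)$, and $\nabla^*$ becomes the adjoint operator on $\Gamma$.

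The \emph{layer} $L_i$ consists of the $M=2|F|$ vertices with first coordinate $i$.
Let $C_i$ be the set of edges joining the layers $\le i$ to the layers $>i$.
Put $b=|C_i|$, $\ell=\max|\chi_j|$, and $\Phi_i(w)=-\sum_{e\in C_i}\sigma_ew_e$.
Then
\begin{equation}\label{flux}
\sum_{L_i}\nabla^*w=\Phi_i(w)-\Phi_{i-1}(w),\qquad\Phi_i(\sigma)=-b.
\end{equation}
We first show that a slowly moving state on $\Gamma$ behaves like a state on a path.

\begin{lemma}\label{path}
There are $\Lambda\in\mathbb N$ and $\eps>0$ with the following property.
Let $z$ be a function on $\Gamma$, let $v\in\sign\nabla z$, and let $|\nabla^*v|\le\eps$.
Let $B_-$ and $B_+$ be the unions of the layers with $-\Lambda<i\le0$ and $0<i\le\Lambda$.
If $z$ is not constant on $B_-\cup B_+$, then
$$
|\Phi_0(v)|\ge\tfrac12,\qquad\Phi_0(v)\Big(\sum_{B_-}z-\sum_{B_+}z\Big)>0.
$$
\end{lemma}

\begin{proof}
Choose $\ell'\ge\ell$ so that any two vertices of the layers $|i|\le\ell$ are joined within the layers $|i|\le\ell'$.
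Put $p=(2b+1)(2\ell'+1)$, $\Lambda=2p+1$, and $\eps=1/(24M\Lambda)$.
The sum of $|\nabla^*v|$ over the layers in $(-3\Lambda,3\Lambda]$ is then at most $1/4$.

Consider a set $E=\{z>k\}$ that contains some but not all vertices of $B_-\cup B_+$.
Let $\nu(i,i')$ count the edges between $E$ and its complement with both ends in the slab of layers $(i,i']$.
The sum of $\nabla^*v$ over the part of $E$ in this slab equals $\nu(i,i')$ plus contributions of edges from $C_i\cup C_{i'}$.
In particular, $\nu(-3\Lambda,3\Lambda)\le2b+1$.

Call an index $i$ \emph{full} if the layers $i-\ell,\dots,i+\ell$ lie in $E$, and \emph{empty} if they miss $E$.
By the choice of $\ell'$, at most $p$ indices in $[-2\Lambda,2\Lambda]$ are neither full nor empty.
If $i<i'$ in this interval are both empty, the same summation gives $\nu(i,i')\le1/4$.
Then the part of $E$ in the slab has no edges to the rest of $\Gamma$, so it is empty.
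Likewise, the slab between two full indices lies in $E$.

Take $i_0\in[-2\Lambda,-\Lambda]$ and $i_1\in[\Lambda,2\Lambda]$, each full or empty.
Their types must differ.
Suppose that $i_0$ is full.
Then $\nu(i_0,i_1)\ge1$, and the summation gives $|\nu(i_0,i_1)-\Phi_{i_0}(v)|\le1/4$.
By \eqref{flux}, $\Phi_0(v)\ge1/2$.

Now consider the last full index in $[i_0,i_1]$ and the next empty one.
They show that the layers from $i_0$ to $i_1$ first lie in $E$ and then, after at most $p$ intermediate layers, miss $E$.
It follows that $|E\cap B_-|>|E\cap B_+|$.
This is clear if $B_-\subset E$ or $E\cap B_+=\emptyset$, and otherwise
$$
|E\cap B_-|\ge(\Lambda-p)M>pM\ge|E\cap B_+|.
$$
If $i_0$ is empty, then $\Phi_0(v)\le-1/2$ and $|E\cap B_-|<|E\cap B_+|$.
It remains to integrate over $k$.
\end{proof}

\begin{theorem}\label{extinct}
If $r\le2$, there is $s_1$ such that $S_sz=0$ for all $z\in\Omega$ and $s\ge s_1$.
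\end{theorem}

\begin{proof}
Write $S_sz=\nabla^*w(s)$ with $|w(0)|\le1$ and $\dot w=-v$, and fix $\theta$ outside a null set.
Put $X_i=\Phi_{i\Lambda}(w)$ and $\zeta_i=X_i-X_{i-1}$.
Thus $|X_i|\le b(1+s)$, and $\zeta_i$ is the sum of $S_sz$ over $\Lambda$ consecutive layers.
By \eqref{BC}, Lemma~\ref{path} applies for a.e.\ $s\ge s_0:=2N/\eps$.
It gives
\begin{equation}\label{oneD}
\zeta_i>\zeta_{i+1}\ \Rightarrow\ \dot X_i\le-\tfrac12,\qquad
\zeta_i<\zeta_{i+1}\ \Rightarrow\ \dot X_i\ge\tfrac12.
\end{equation}
Put $s_1=s_0+2b(1+s_0)+1$, and suppose that $\zeta_i(s_2)>k>0$ for some $i$ and some $s_2\ge s_1$.
For small $\delta>0$ define
$$
m(s)=\max_{l\le l'}\big[X_{l'}-X_l-k(l'-l)-\delta|l|\big],\qquad s_0\le s\le s_2.
$$
Only finitely many pairs matter, so $m$ is Lipschitz.
Also $m(s_2)\ge c>0$ uniformly in small $\delta$.
By avoiding countably many values of $k$, and then of $\delta$, we ensure that for a.e.\ $s$ no $\zeta_i(s)$ equals $k$ or $k\pm\delta$.

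If $m(s)>0$, a maximizing pair has $l<l'$.
Comparison with the neighbouring pairs gives, for a.e.\ such $s$,
$$
\zeta_{l'}>k>\zeta_{l'+1},\qquad \zeta_l<k-\delta\sign l<\zeta_{l+1}\quad\text{if }l\ne0.
$$
For $l=0$ it gives $\zeta_0\le k+\delta$ and $\zeta_1\ge k-\delta$.
Hence $\zeta_0<\zeta_1$ unless $|\zeta_0-k|\le\delta$.
The measure of these exceptional times tends to zero with $\delta$, and $\dot m\le2b$ on them.
At almost all other times with $m>0$, \eqref{oneD} gives $\dot m\le-1$.

For small $\delta$ it follows that $m>0$ on $[s_0,s_2]$ and $m(s_0)\ge s_2-s_0$.
This contradicts $m(s_0)\le2b(1+s_0)$.
The same argument applies to $-z$, so all $\zeta_i$ vanish for $s\ge s_1$.
By Lemma~\ref{path}, $S_sz$ is then constant on $\Gamma$, and hence zero.
\end{proof}

Theorems~\ref{aver} and~\ref{extinct} bring a state of $R\Omega$ to size $O(\sqrt R)$.
To reach a bounded size we return to the exact motion.

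\begin{theorem}\label{bounded}
If $r\le2$, there are $K$ and $C$ such that $\tau_K(z_0)\le CR$ for all integers $R\ge1$ and all $z_0\in R\Omega$.
\end{theorem}

\begin{proof}
Write $z_n=\nabla^*w^n$, where $|w^0|\le R$ and $w^{n+1}=w^n+u^n$.
Put $n_0=\lceil s_1R\rceil$ and $n_1=n_0+8(R+n_0)$.
Then
\begin{equation}\label{L4}
\|z_n\|_4^4=O(R^2),\qquad n_0\le n\le n_1.
\end{equation}
The constant loads $\frac34\sigma_j$ have zero sum, so they hold the string in a static equilibrium.
Let $z^*(t)$ be the corresponding bounded state.
The difference $d=z-z^*$ is a motion under the loads $\omega=u-\frac34\sigma$ with the same velocities $V$, and $\omega_eV_e\le-\frac14|V_e|$.
With $\phi(x)=\max(x,0)^3$ define
$$
h_i^n=\Phi_i(w^n)+\tfrac b4(n-n_0)-b(R+n_0),\qquad
\mathcal E_n=\int\phi(h_0^n)\sum_{L_0}d_n^2\,d\theta.
$$
Clearly $\mathcal E_{n_0}=0$.
We claim that $\mathcal E_{n+1}-\mathcal E_n\le CR^2$ for $n_0\le n<n_1$.

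Fix $n$, omit it from the notation where possible, and put $\Phi=\Phi_0(u^n)\in[-b,b]$.
Each edge carries one collision per period.
This collision changes $d^2$ at $e^\pm$ by $\omega_e(V_e\pm\Sigma_e)$, where $\Sigma_e=d(e^+)+d(e^-)$ at that moment.
The substitution $\theta\mapsto\theta+\beta$ shifts the layers, so any term may be translated along $\Gamma$ under the integral sign.
Applying \eqref{flux} to $\omega\Sigma$, we find $\mathcal E_{n+1}-\mathcal E_n=\int(I_1+I_2+I_3)$, where
\begin{gather*}
I_1=\big[\phi(h_0+\Phi+\tfrac b4)-\phi(h_0)\big]\sum_{L_0}d_{n+1}^2,\\
I_2=-\big[\phi(h_1)-\phi(h_0)\big]\Phi_0(\omega\Sigma),\qquad
I_3=\phi(h_0)\sum_{x\in L_0}\sum_{e\ni x}\omega_eV_e.
\end{gather*}

Fix a finite connected subgraph containing the layers $|i|\le\ell$, and let $\nu$ be the sum of $|V_e|$ over its edges.
Let $\bar z$ be the value of $z_n$ at a fixed vertex of $L_0$.
Put $Z=1+|\bar z|+\nu$ and $h=\max(h_0,0)$.
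By \eqref{V}, all values of $z$ and $d$ on these layers during the period equal $\bar z+O(1+\nu)$.
Therefore
$$
h_1-h_0=M\bar z+O(1+\nu),\qquad
\Phi_0(\omega\Sigma)=2\bar z(\Phi+\tfrac34b)+O(1+\nu).
$$
Since $\phi(h_0+x)-\phi(h_0)=3h^2x+O(hx^2+|x|^3)$, we get
$$
I_1+I_2=-3Mh^2\bar z^2(\Phi+\tfrac54b)+O\big(h^2Z(1+\nu)+hZ^3+Z^4\big).
$$
Here $\Phi+\frac54b\ge\frac b4$.

For fixed $i$ and $e$, the quantities $h_i-h_0$, $V_e$ and $Z$ have $L^4$ norms $O(\sqrt R)$, by \eqref{V} and \eqref{L4}.
Since $h^3\le4\phi(h_i)+4|h_i-h_0|^3$, translating each edge of the subgraph to $L_0$ gives $\int I_3\le-c\int h^3\nu+O(R^2)$.
Thus, up to $O(R^2)$, the increment of $\mathcal E$ is at most the integral of
\begin{equation}\label{integrand}
-ch^2\bar z^2-ch^3\nu+C\big(h^2Z(1+\nu)+hZ^3+Z^4\big).
\end{equation}
Let $A$ be a large constant.
If $h\le AZ$, then \eqref{integrand} is at most $C'Z^4$.
If $h>AZ$, it is at most
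$$
h^2\big[-c\bar z^2-(cA-C)Z\nu+CZ+2CZ^2/A\big].
$$
The bracket is bounded above, because $\bar z^2+Z\nu\ge Z^2/3-1$.
As $h=O(R)$, the claim follows.

Hence $\mathcal E_{n_1}=O(R^3)$.
The same holds for the motion $-z$, represented by $-w^n$.
For every $\theta$, one of the two weights $\phi(h_0^{n_1})$ is at least $R^3$.
Since $z^*$ is bounded, we conclude that $\|z_{n_1}\|=O(1)$.
\end{proof}

\section{At least three independent arcs}

Lower bounds will come from the nonincreasing function
$$
\mu(s)=\sup_{z\in\Omega}\|S_sz\|.
$$
The definitions of $\nabla$, $\Omega$, $J$, $S_s$ and $\mu$ make sense on $\T^2$, with shifts $\mathbf b_j\in\T^2$ in place of the $a_j$.
Where necessary we mark these objects by the index $\mathbf b$.

\begin{lemma}\label{transfer}
Suppose that every integer relation $\sum l_ja_j=0$ in $\T$ implies $\sum l_j\mathbf b_j=0$ in $\T^2$.
Then $\mu\ge\mu_{\mathbf b}$.
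\end{lemma}

\begin{proof}
First let $\mathbf b_j=\mathbf ka_j$ with $\mathbf k\in\Z^2$.
For a.e.\ $\vartheta\in\T^2$, the restriction of a trajectory from $\Omega_{\mathbf b}$ to the circle $\theta\mapsto\vartheta+\mathbf k\theta$ is a trajectory from $\Omega$.
Averaging its squared norm over $\vartheta$ proves the claim.

In general, Kronecker's theorem says that $\mathbf b$ is a limit of such collections $\mathbf b'$.
Let $\dot y=-\nabla_{\mathbf b}^*v$ be a trajectory from $\nabla^*_{\mathbf b}w$.
Apply \eqref{stab} to the $\mathbf b'$-trajectory from $\nabla_{\mathbf b'}^*w$, with $\xi=\nabla_{\mathbf b'}^*v$.
Translations are continuous in $L^2$, so the right-hand side tends to zero boundedly.
The $\mathbf b'$-trajectories therefore converge to $y$.
\end{proof}

Let $r\ge3$.
Choose a $\Q$-linear map $\chi:\mathcal L\to\R$ with kernel $\Q\pi$.
Place the origin at a load so that $0$ is a median of the $\chi_j=\chi(a_j)$, and choose $\sigma_j$ as in \eqref{sigma}.
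The $\Q$-linear maps $\mathcal L\to\R$ vanishing at $\pi$ form a real space of dimension $r-1\ge2$.
Take two independent elements $\chi^1,\chi^2$ close to $\chi$, and put
$$
\mathbf n_j=(\chi^1(a_j),\chi^2(a_j)),\qquad\mathbf m_j=\sigma_j\mathbf n_j.
$$
The $\mathbf n_j$ span $\R^2$.
If $\chi_j=0$, then $\mathbf n_j=0$; otherwise both coordinates of $\mathbf m_j$ are positive.
After rescaling $\chi^1$ and $\chi^2$ we have $\sum\mathbf m_j=(1,1)$.

We work on $\T^2$ with the shifts $\mathbf b_j=\eps\mathbf n_j$, to which Lemma~\ref{transfer} applies.
For a function $Y(\theta_1,\theta_2)$ put $Y^\eps=\eps(Y,Y)$ and $J_0(Y)=\sum_j\int|\partial_{\mathbf m_j}Y|$.
For smooth $Y$ and numbers $c_j$ with zero sum, Taylor's formula gives
\begin{equation}\label{Taylor}
J(Y^\eps)=2\eps^2J_0(Y)+O(\eps^3),\qquad
\nabla^*(c_jY)_j=-\big(\partial_{\sum c_j\mathbf n_j}Y\big)^\eps+O(\eps^2).
\end{equation}
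The next lemma continues a state backward in time, and almost preserves the size of its potential.

\begin{lemma}\label{laminate}
Let $A$ be smooth, $\|A\|_\infty<t$, and $\delta>0$.
There is a smooth $\tilde A$ with $\|\tilde A\|_\infty<t+\delta$ such that
$$
\|S_t(\partial_1\tilde A)^\eps-(\partial_2A)^\eps\|\le\delta\eps
$$
for all small $\eps$.
The same holds with $\partial_1$ and $\partial_2$ interchanged.
\end{lemma}

\begin{proof}
By homogeneity and symmetry it suffices to prove the first assertion for $t=1$.
Use the coordinates $x=\theta_1$, $y=\theta_2-\theta_1$, so that $\partial_x=\partial_1+\partial_2$ and $\partial_y=\partial_2$.
Let $\eta=2\pi/n$ be small, and consider the closed curves $x=\gamma_i(y)$, where
$$
\gamma_{2i}=i\eta,\qquad\gamma_{2i+1}(y)=i\eta+\tfrac\eta2\big(1+A(i\eta,i\eta+y)\big).
$$
Their slopes are $O(\eta)$, and the strips $|x-\gamma_i(y)|\le\eta^2$ are disjoint.
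Let $U$ be continuous, equal to $1$ in the gaps following the even strips, equal to $-1$ in the other gaps, and linear in $x$ across each strip.
Then $\Xi=-\partial_xU$ equals $-\eta^{-2}$ on the even strips, $\eta^{-2}$ on the odd strips, and $0$ in the gaps.
For $Y$ of bounded variation put
$$
G(Y)=J_0(Y)-\int Y\Xi=\sum_j\int\big(|\partial_{\mathbf m_j}Y|-U\partial_{\mathbf m_j}Y\big).
$$
This functional is nonnegative and sublinear.
Every nonzero $\mathbf m_j$ crosses the strips in the direction of increasing $x$, and in this direction every jump of $\Xi$ has the sign of $U=\pm1$.
Hence $G(\Xi)=0$.

Let $\psi$ be continuous, equal to $-\sqrt\eta$ on the even strips and $\sqrt\eta$ on the odd ones, and linear in $x$ in the gaps.
In the gaps $U\partial_x\psi\ge\eta^{-1/2}$ and $|\partial_y\psi|=O(\eta)|\partial_x\psi|$.
So for $Y_1=\partial_2A+\psi$ the integrand of $G$ vanishes there.
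The strips have total area $O(\eta)$, whence $G(Y_1)=O(\eta)$.

Next put $H(\theta_1,\theta_2)=\int_0^{\theta_1}\partial_2(A-U)(x,\theta_2)\,dx$ for $0\le\theta_1\le2\pi$.
The derivative $\partial_2U$ equals $\gamma_{2i+1}'/\eta^2$ on the odd strips and vanishes elsewhere.
Its integral across one such strip, at fixed $\theta_2$, is $\eta\,\partial_2A(i\eta,\theta_2)+O(\eta^2)$.
These terms form a Riemann sum for the integral of $\partial_2A$, so $H=O(\eta)$.
The periodic function
$$
\tilde A=-U+H-\frac{\theta_1}{2\pi}H(2\pi,\theta_2)
$$
therefore satisfies $|\tilde A|\le1+O(\eta)$ and $\partial_1\tilde A=Y_1+\Xi+O(\sqrt\eta)$.

Now mollify $U$, $\Xi$, $Y_1$ and $\tilde A$.
Mollification does not increase $J_0$ and converges in $L^2$.
So we may assume that these functions are smooth, that $G(\Xi)+G(Y_1)=O(\eta)$, and that $Y_1-\partial_2A$ and $\partial_1\tilde A-Y_1-\Xi$ are $O(\sqrt\eta)$ in $L^2$.
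Apply \eqref{stab} to the curve $(Y_1+(1-s)\Xi)^\eps$, with $\xi=\nabla^*(\sigma_jU)_j=\Xi^\eps+O(\eps^2)$.
By \eqref{Taylor},
$$
\limsup_{\eps\to0}\eps^{-2}\|S_1(Y_1+\Xi)^\eps-Y_1^\eps\|^2\le4\big(G(Y_1)+G(\Xi)\big)=O(\eta).
$$
Since $S_1$ is a contraction, it remains to take $\eta$ small.
\end{proof}

\begin{theorem}\label{never}
If $r\ge3$, then $\mu(s)>0$ for every $s$.
\end{theorem}

\begin{proof}
Fix $m\in\mathbb N$ and put $A_0=\sin\theta_2$, so that $\|(\partial_2A_0)^\eps\|=\eps$.
Apply Lemma~\ref{laminate} $m$ times, alternating the two derivatives, with $\delta=1/(2m)$ and $t=1+i/m$ at step $i$.
We obtain a smooth $A_m$ with $|A_m|\le3$ and an index $k\in\{1,2\}$ such that
$$
\|S_m(\partial_kA_m)^\eps\|\ge\eps/2\quad\text{for small }\eps.
$$
The $\mathbf n_j$ span $\R^2$ and one of them is zero.
Hence each coordinate vector has the form $\sum c_j\mathbf n_j$ with $\sum c_j=0$.
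By \eqref{Taylor}, the state $(\partial_kA_m)^\eps$ lies within $O(\eps^2)$ of $C_0\Omega_{\mathbf b}$, where $C_0$ does not depend on $m$.
Thus $\mu(m/C_0)\ge\mu_{\mathbf b}(m/C_0)>0$.
\end{proof}

\section{Four or more loads in general position}

In Lemma~\ref{laminate} the ratio of successive scales is not bounded.
To get a power bound we need an exact backward step with a fixed ratio.
We construct it on the square grid.

All functions and vector fields in the plane are now periodic.
Fields are piecewise Lipschitz with continuous normal components, and $|w|=\sup\max(|w_1|,|w_2|)$.
A \emph{step function of mesh $h$} is constant on the squares of the grid $h\Z^2$.
A \emph{step motion} is a family $Y(s)$ of step functions of a fixed mesh such that $\dot Y=-\dv u$, $|u|\le1$, and across every jump of $Y$ the normal component of $u$ equals one and points to the lower side.

\begin{lemma}\label{pump}
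There is an absolute integer $L$ with the following property.
Let $Y=\dv W$ be a step function of mesh $h$, with $|W|\le\rho$.
Then there is a step motion of mesh $h/L$ and duration $\rho/2$, with the same periods, that starts at $\dv w$ for some $w$ with $|w|\le0.9\rho$ and ends at $Y$.
\end{lemma}

\begin{proof}
By scaling, let $\rho=1$ and $h=10$.
Average the normal component of $W$ over each side of the grid and interpolate linearly.
This preserves $\dv W$ and the bound $|W|\le1$.
Now $W_1$ is independent of $y$ in each row of squares, and $|\partial_xW_1|\le1/5$.
The symmetric statements hold for $W_2$.
In particular, $|Y|\le2/5$.

\emph{The partition.}
Call the unit squares \emph{blocks}, and colour them like a chessboard.
Take small rational numbers $d$ and $\eta<d/8$ such that $1-2d$ is a multiple of $3\eta$.
The lines at distance $d$ from the sides cut a block into a central square, four corner squares and four strips.
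Cut each strip crosswise into \emph{narrow} and \emph{wide} cells, of alternating lengths $\eta$ and $2\eta$.
Counting from below or from the left, begin with a narrow cell in a black block and with a wide cell in a white block.

Put $\varsigma=1$ if $W_1\ge0$ at the centre of the block, and $\varsigma=-1$ otherwise.
If $\varsigma=1$, call the narrow cells of the left strip and the wide cells of the right strip \emph{peaks}, and the other cells of these strips \emph{pits}.
If $\varsigma=-1$, exchange the two names.
Treat the lower and upper strips in the same way, using $W_2$.

\emph{The backward motion.}
We solve $\dot Y=+\dv u$ for $0\le s\le1/2$, starting from the given $Y$ and keeping it constant on every piece.
Between pieces of one block we prescribe unit flux out of the peaks and into the pits.
Between pieces of different blocks we require the flux to be constant on each common segment and to belong to the sign of the difference of their values.
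The value on a piece changes at the rate of its net outflow divided by its area.
This is a finite-dimensional differential inclusion with a bounded, upper semicontinuous right-hand side with compact convex values, so it has a solution~\cite{Filippov}.

The rate is zero on the central square and at most $4/d$ in modulus on a corner square.
Up to an error of at most $2/d$, it is $\pm2/\eta$ on a narrow cell and $\pm1/\eta$ on a wide cell, with the plus sign on the peaks.
All pieces of a block start from the same value.
Hence the prescribed fluxes point to the lower side for every $s>0$.

These fluxes extend to a field $u$ with $|u|\le1$ and constant divergence on each piece.
On the central square the data on opposite sides agree, and we take $u=(u_1(y),u_2(x))$.
On a corner square we interpolate linearly.
On a cell of a vertical strip we interpolate $u_1$ linearly in $x$, and find $u_2(y)$ from the constancy of the divergence.
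Since $1/\eta>4/d$, this $u_2$ is monotone between its boundary values $\pm1$.
Horizontal strips are symmetric.
Reversing time, we obtain a step motion that ends at $Y$ and starts at the divergence of $W+\int_0^{1/2}u\,ds$.

\emph{The mean flux.}
Consider a horizontal band $d<y<1-d$ (modulo $1$).
Let $\bar u_1$ be the average of $u_1$ in $y$ over each successive interval of length $3\eta$.
On the central square $\bar u_1=-\varsigma/3$.
Suppose that two horizontally adjacent blocks have the same $\varsigma$.
On three successive rows of height $\eta$, the leading rates on the left and right of their common side are $\varsigma/\eta$ times
$$
(-2,1,1)\ \text{and}\ (-1,-1,2),\qquad\text{or}\qquad(1,1,-2)\ \text{and}\ (2,-1,-1).
$$
In both cases the difference is $(-1,2,-1)$.
For $s\ge2\eta$ it dominates the initial jump and the errors, so $\bar u_1=-\varsigma/3$ on the common side too.
(This is Condorcet's paradox: the two triples and $(0,0,0)$ beat one another cyclically, by two votes to one.)

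Call a block \emph{regular} if both its horizontal neighbours share its $\varsigma$.
In a regular block, $\bar u_1=-\varsigma/3$ throughout the band for $s\ge2\eta$, and $|W_1-\varsigma/6|\le5/6$.
In any other block $|W_1|\le0.3$, since $W_1$ vanishes within distance one of the centre.

\emph{The field $w$.}
We correct $u$ and $W$ by divergence-free fields $(\partial_y\psi,-\partial_x\psi)$.
For $u$ take $\psi=\int_d^y(\bar u_1-u_1)\,dy$ in the bands and $\psi=0$ outside them.
This replaces $u_1$ by $\bar u_1$ in the bands.
It changes $u_2$ by $O(\eta/d)$, since $|\partial_xu_1|\le2/d$ there.
For $W$ take $\psi=W_1\int_0^y(q-1)\,dy$, where $q=(1-2d)^{-1}$ in the bands and $q=0$ outside them.
This replaces $W_1$ by $qW_1$ and changes $W_2$ by $O(d)$.
Add also the symmetric corrections, built from the original $u_2$ and $W_2$.

Let $w$ be the corrected field $W+\int_0^{1/2}u\,ds$.
Up to $O(d+\eta/d)$, the value of $|w_1|$ is at most $1/2$ outside the bands.
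Within the bands it is at most $5/6$ in regular blocks and $0.8$ in the others.
The same bounds hold for $w_2$.
Choose $d$, and then $\eta$, so small that $|w|\le0.9$.
For $L$ we take ten times a common denominator of $d$ and $\eta$.
\end{proof}

\begin{theorem}\label{power}
There are absolute constants $c,\gamma>0$ such that, if $r=N\ge4$, then $\mu(s)\ge cs^{-\gamma}$ for $s\ge1$.
\end{theorem}

\begin{proof}
Fix a nonzero step function $Y_0=\dv W$ of mesh $\pi$ on $\T^2$, with $|W|\le1$.
Applying Lemma~\ref{pump} $k\ge1$ times, we get a step motion $Y(s)$ of mesh $h=\pi L^{-k}$ and duration at least $1/2$.
It starts at $\dv w$, with $|w|\le0.9^k$, and ends at $Y_0$.

Let $a_N=0$.
Then $a_1,\dots,a_{N-1},\pi$ are rationally independent, and Lemma~\ref{transfer} applies to
$$
\mathbf b_1=(h/2,0),\qquad\mathbf b_2=(0,h/2),\qquad\mathbf b_j=0\quad(j\ge3).
$$
For $i=1,2$, let $-v_i(\theta)$ be the mean of $u_i$ over the side separating the grid squares that contain $\theta\pm\mathbf b_i$.
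Put
$$
v_3=v_4=-\frac14\sum_{i=1,2}\big(v_i(\cdot-\mathbf b_i)+v_i(\cdot+\mathbf b_i)\big),\qquad v_j=0\quad(j>4).
$$
Then $|v_j|\le1$ and $\nabla^*v=\frac h2(\dv u,\dv u)$.
For $z=\frac h2(Y,Y)$ we have $v\in\sign\nabla z$, since $(\nabla z)_j=0$ for $j\ge3$.
So $z$ solves \eqref{flow}.
The same formulas applied to $w$ show that $z(0)\in0.9^k\Omega_{\mathbf b}$.
Therefore $\mu(0.9^{-k}/2)\ge cL^{-k}$ for all $k\ge1$, and the claim follows by monotonicity.
\end{proof}

\section{Optimality up to a constant factor}

We can now answer the question posed in the introduction.

\begin{theorem}\label{main}
Consider the string \eqref{string} with $N\ge2$ loads under the dry-friction control \eqref{friction}.
Let $r$ be the dimension over $\Q$ of the span of the arc lengths.
\begin{enumerate}
\item If $r\le2$, there are $K$ and $C$, depending on the positions of the loads, such that $\Theta_K(T)\le CT$ for all $T\ge1$.
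\item If $r\ge3$, then $\Theta_K(T)/T\to\infty$ as $T\to\infty$, for every $K$.
\item There is an absolute constant $\alpha>0$ such that, if $r=N\ge4$, then $\Theta_K(T)\ge T^{1+\alpha}$ for every $K$ and all sufficiently large $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sets $D(T)$ increase with $T$, so the first assertion follows from Theorems~\ref{reach} and~\ref{bounded}.
For the other two put $R=\lfloor T/2\pi\rfloor$.
By Theorems~\ref{reach} and~\ref{aver} and homogeneity,
$$
\sup_{z_0\in D(T)}\|z_n\|\ge R\,\mu(n/R)-C\sqrt n.
$$
Whenever the right-hand side exceeds $K$, we have $\Theta_K(T)\ge2\pi n$.
If $r\ge3$, Theorem~\ref{never} shows that this happens for $n=mR$, with any fixed integer $m$ and all large $R$.
If $r=N\ge4$, Theorem~\ref{power} shows that it happens for $n=\lceil R^{1+2\alpha}\rceil$ and all large $R$, provided that $2\alpha(2\gamma+1)<1$.
\end{proof}

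The third assertion also holds for four loads $\pm a,\pm a'$ with $a,a',\pi$ rationally independent.
In the proof of Theorem~\ref{power} one takes the shifts $\pm\mathbf b_1,\pm\mathbf b_2$, the functions $\pm v_1,\pm v_2$, and $z=h(Y,Y)$.
The resulting states have $P=Q$, so that $f$ is odd.
Thus the power loss already occurs for a string with fixed ends and two friction dampers in general position.

We have not optimized $\alpha$, and we claim no upper bound for $\Theta_K$ when $r\ge3$.
Whether the loss is at least a power for every configuration with $r\ge3$, in particular for three loads, remains open.

\begin{thebibliography}{99}

\bibitem{OF}
A.~Ovseevich and A.~Fedorov,
\emph{Asymptotically optimal control for a simplest distributed system},
arXiv:1612.01485.

\bibitem{FO}
A.~Fedorov and A.~Ovseevich,
\emph{Asymptotic control theory for a closed string},
arXiv:1704.08623.

\bibitem{LO}
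L.~Lokutsievskiy and A.~Ovseevich,
\emph{Asymptotic control theory for a closed string.~II},
Trudy Mat. Inst. Steklova \textbf{321} (2023), 194--214.

\bibitem{CMM}
Y.~Chitour, S.~Marx, and G.~Mazanti,
\emph{One-dimensional wave equation with set-valued boundary damping: well-posedness, asymptotic stability, and decay rates},
arXiv:2002.06186.

\bibitem{Steidl}
G.~Steidl, J.~Weickert, T.~Brox, P.~Mr\'azek, and M.~Welk,
\emph{On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs},
SIAM J. Numer. Anal. \textbf{42} (2004), 686--713.

\bibitem{BBCN}
L.~Bungert, M.~Burger, A.~Chambolle, and M.~Novaga,
\emph{Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals},
arXiv:1901.06979.

\bibitem{KSS}
C.~Kirisits, O.~Scherzer, and E.~Setterqvist,
\emph{Invariant $\varphi$-minimal sets and total variation denoising on graphs},
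arXiv:1807.10514.

\bibitem{GPR}
J.~Gehrke, C.~G.~Plaxton, and R.~Rajaraman,
\emph{Rapid convergence of a local load balancing algorithm for asynchronous rings},
Distributed Algorithms (WDAG 1997), Lecture Notes in Comput. Sci. \textbf{1320}, Springer, 1997.

\bibitem{CFM}
S.~Conti, D.~Faraco, and F.~Maggi,
\emph{A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions},
Arch. Ration. Mech. Anal. \textbf{175} (2005), 287--300.

\bibitem{Brezis}
H.~Brezis,
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert},
North-Holland, 1973.

\bibitem{BC}
Ph.~B\'enilan and M.~G.~Crandall,
\emph{Regularizing effects of homogeneous evolution equations},
Contributions to Analysis and Geometry, Johns Hopkins Univ. Press, 1981, 23--39.

\bibitem{Filippov}
A.~F.~Filippov,
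\emph{Differential equations with discontinuous righthand sides},
Kluwer, 1988.

\end{thebibliography}

\end{document}
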